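# When Quality Adds Up: On Interpolation under Data Mixing and the Existence of Data Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Dataset curation assumes that examples or sources have qualities that add up, but it is unclear which training pipelines admit such scores. Nguyen et al. observed that CLIP trained on a union of datasets has robustness between that of the parts, and derived this behavior for a linear learner. We prove a converse for arbitrary learners and any random dataset assembled from independent units. Suppose interpolation holds for unions of up to $M=\mathrm{poly}(J/\varepsilon)$ random datasets, except with probability $e^{-M}$. Then for each robustness level, a single additive score predicts whether the level is exceeded, with error at most $\varepsilon$, for unions of every size up to $J$. The bounds do not depend on the number of units, their distributions, or the stability of the learner, and no fixed $M$ suffices. We also give a non-adaptive test, with one-sided error, for whether a deterministic pipeline is close to an additive score at a single size. It uses $\mathrm{poly}(1/\varepsilon)$ training runs. In particular, it tests halfspaces under any unknown product distribution on the Boolean cube.

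## 1 Introduction

Large training sets are commonly curated by scoring. LAION keeps an image-text pair when its CLIP similarity is high enough [4], data attribution assigns a coefficient to each example [5], and mixture search assigns one to each domain [7, 8]. All of these methods presume that the quality of a dataset is a sum of contributions from its parts. Training a neural network offers no such guarantee, since the value of one example may depend on all the others.

Nguyen, Ilharco, Wortsman, Oh and Schmidt [1] found evidence in favor of this presumption. In their experiments, the robustness of CLIP trained on a mixture lay between the values obtained from its components. Ensembles of separately trained models also tracked the mixture-trained model. They recommended assessing each source on its own and sampling more from the better ones. Their analysis, however, concerns a classifier that is already an average over the training data. It shows that additivity implies interpolation. To reason from the experiments back to a notion of quality, we need the opposite implication, for a learner whose inner workings are unknown.

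In this paper we treat training as a black box and ask three questions. (i) Does interpolation force quality to be additive, with the same scores at different dataset sizes? (ii) What kind of learner allows output mixing to predict input mixing? (iii) How many training runs does it take to find out whether scores exist? Our only assumption on the data is that a random dataset is assembled from independent units. The units can be individual examples, each kept with its own probability, or entire sources.

For the first question, we show that sufficiently reliable interpolation does force additivity (Theorem 1). Reaching error $\varepsilon$ at $J$ dataset sizes requires interpolation on unions of polynomially many datasets, with a failure probability exponentially small in $\mathrm{poly}(J/\varepsilon)$. Neither requirement involves the number of units. The unions must be allowed to grow as $\varepsilon$ decreases (Theorem 2). The same result addresses the second question: if ensembles predict union-trained models this reliably, the learner behaves on typical subsamples like a kernel classifier (Corollary 1).

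For the third question, we give an experiment that recombines pieces of a few random datasets (Theorem 3). It uses $\mathrm{poly}(1/\varepsilon)$ runs with a fixed seed, however large the pool. It never rejects an additive pipeline, and it is likely to reject one that is $\varepsilon$-far from additive.

Both positive results rest on a dimension reduction. If an outcome is explained very accurately by scores on a few random *blocks* of units, then it is explained by scores on the *units* themselves.

**Paper outline.** Section 2 discusses earlier work and Section 3 defines the model. Section 4 treats input and output mixing, and Section 5 presents the test. Section 6 lists limitations and open directions. Appendix A contains the proofs.

## 2 Background & Related Work

**Robustness and data mixing.** Effective robustness compares a model's accuracies on two test distributions [2]. Models trained on one distribution tend to lie on a line [3], whose slope serves in [1] as a measure of dataset quality. Recent analyses of mixture selection assume a linear [7] or log-linear [8] response to the mixing weights. MixMin [9] justifies output mixing for Bayes-optimal models in the absence of covariate shift. We instead derive additive structure from observable behavior.

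**Datamodels.** Ilyas et al. [5] fit linear predictors of a model's output from the indicator vector of its training set. Saunshi et al. [6] test the quality of such a fit through noise stability, without fitting it. Their criterion is the squared error of a linear function. Ours is ordinal and is unaffected by increasing transformations of the metric. It covers ratios such as the slope, and rules such as nearest neighbors.

**Axioms for scoring rules.** Interpolation is a form of the consistency axiom of Smith [10] and Young [11], which Gilboa and Schmeidler [12] brought to prediction from data. Likewise, a Boolean function is a halfspace exactly when no list of positive inputs can be recombined into a list of negative ones [13, 14]. These are the closest predecessors of Theorem 1. They need the axiom on every input, and no bound on the size of the combinations works in all dimensions [15]. Theorem 1 is a robust, dimension-free version for binary outcomes, in the spirit of the quantitative Arrow theorems [16, 17].

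**Testing halfspaces.** Halfspaces can be tested with $\mathrm{poly}(1/\varepsilon)$ queries and two-sided error under the uniform distribution on the cube and under the Gaussian [18, 19]. In dimension $k$, unknown rotation-invariant distributions admit a tester with $\tilde O(\sqrt k)$ samples [20], and a recent distribution-robust tester uses $\tilde O(k^{2/3})$ queries [22]. Distribution-free testing needs $\tilde\Omega(k)$ queries [21]. We know of no published dimension-free tester with one-sided error, even on the uniform cube, nor of one for additive thresholds on general product spaces.

**Techniques.** Random partitions of coordinates appear in Peres's noise sensitivity bound [23] and in junta testing [24]. Separating large from small contributions is standard for threshold functions [25]. Our reduction adds two steps: a measure-preserving modification that makes large contributions additive, and an average over partitions that cancels the remaining interactions.

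## 3 Setup

**Assumption 1 (Data design).** A dataset is $x=(x_1,\dots,x_k)\sim\mu=\mu_1\otimes\cdots\otimes\mu_k$, where each $\mu_i$ is an arbitrary distribution on a standard Borel space. The *union* of $x^1,\dots,x^j$ records, for each unit $i$, the multiset $\{x_i^1,\dots,x_i^j\}$.

The main example is *subsampling*: $x_i\in\{0,1\}$ indicates whether the $i$-th example or source is kept, and the keep probabilities are arbitrary. Alternatively, $x_i$ can be the amount taken from source $i$, or a batch drawn from it.

**Assumption 2 (Training pipeline).** Training on a union of $j$ datasets gives an outcome $f_j(x^1,\dots,x^j)\in\{\pm1\}$. It is a measurable function of the union and of a random seed. Different runs use independent seeds.

For instance, let $R$ be any real-valued measure of robustness, fix a level $r$, and let the outcome be $+1$ when $R>r$.

**Interpolation.** Let $X$ and $X'$ consist of $j$ and $j'$ datasets, all drawn independently from $\mu$. Define

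$$\delta_M=\max_{j,j'\ge1,\ j+j'\le M}\ \mathbb P\big(f_j(X)=f_{j'}(X')\ne f_{j+j'}(X,X')\big).$$

If the robustness of the union lies between that of its two parts with probability at least $1-\delta$ at these sizes, then $\delta_M\le\delta$ for every level $r$.

**Scores.** A *score* is a function $L(x)=\sum_i q_i(x_i)$ with measurable real-valued $q_i$. Let $\operatorname{sgn}(v)=+1$ for $v>0$ and $\operatorname{sgn}(v)=-1$ otherwise. The error of $L$ at size $j$ is

$$\operatorname{err}_j(L)=\mathbb P\Big(f_j(x^1,\dots,x^j)\ne\operatorname{sgn}\sum_{l=1}^jL(x^l)\Big).$$

Under subsampling, this prediction reads $\sum_i n_iq_i>jb$. Here $n_i$ counts the copies of unit $i$, the number $q_i$ is its quality, and $b$ is a constant.

Throughout, $C$ denotes an absolute constant whose value may change between occurrences.

## 4 Combining Data Sources

### 4.1 Input Mixing: Interpolation Forces Additive Quality

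**Theorem 1 (Existence of scores).** *There is an absolute constant $C$ such that the following holds under Assumptions 1 and 2. Let $\varepsilon\in(0,1/2)$, let $J\ge1$ be an integer, and set $M=\lceil(J/\varepsilon)^C\rceil$. If $\delta_M\le e^{-M}$, then there is a score $L$ with*

$$\operatorname{err}_j(L)\le\varepsilon\qquad\text{for all } j=1,\dots,J.$$

*Conversely, for $J\ge2$ every score satisfies $\delta_J\le3\max_{j\le J}\operatorname{err}_j(L)$.*

The proof is in Appendix A.4. The hypothesis concerns three training runs at a time, and it does not become more demanding as the pool grows. The conclusion supplies one set of scores for all $J$ sizes.

*Remark 1. The linear model.* Consider the classifier $\hat\theta=\sum_i n_iy_iz_i$ of [1], trained on examples $(z_i,y_i)$, and two test distributions with parameters $(\theta_1,\rho_1)$ and $(\theta_2,\rho_2)$. When $\langle\hat\theta,\theta_1\rangle>0$, its slope exceeds $r$ exactly when $\sum_i n_iq_i>0$, where

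$$q_i=y_i\Big\langle z_i,\ \frac{\rho_2\theta_2}{\|\theta_2\|}-r\,\frac{\rho_1\theta_1}{\|\theta_1\|}\Big\rangle.$$

Thus scores depend on the level $r$ even in this model. Theorem 1 says that every reliably interpolating pipeline has an approximate description of this kind.

*Remark 2. No stability is needed.* The nearest-neighbor prediction at a fixed test point, with ties broken in a fixed order, interpolates exactly. Yet one example can decide it, and its natural scores decay geometrically with distance rank. The theorem includes this case, so its proof cannot assume bounded scores or appeal to a central limit theorem.

One might hope to check only unions of two datasets. The next result, based on the magic-square games of Taylor and Zwicker [15], rules this out. We prove it in Appendix A.5.

**Theorem 2 (No fixed union size suffices).** *For every $M\ge2$ there is a deterministic pipeline on $(M+1)^2$ units, each kept with probability $1/2$, such that $\delta_M=0$ and every score has $\operatorname{err}_1(L)\ge2^{-(M+1)^2}$.*

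### 4.2 Output Mixing

Fix a test image and two candidate captions, and let the outcome be the sign of the difference between their logits. Output mixing takes a convex combination of the logits of two trained models. We allow any choice of weights.

**Corollary 1.** *Consider a subsampling design, with $\varepsilon,J,M$ as in Theorem 1. Suppose that for all $j+j'\le M$, the ensemble of the models trained on $X$ and $X'$ has the same outcome as the model trained on their union, with probability at least $1-e^{-M}$. Then there are numbers $q_1,\dots,q_k,b$, depending on the image and captions, such that at each size $j\le J$ the trained model's outcome equals $\operatorname{sgn}(\sum_i n_iq_i-jb)$ with probability at least $1-\varepsilon$.*

Indeed, when the two models agree, so does their ensemble. Hence $\delta_M\le e^{-M}$ and Theorem 1 applies. The resulting rule is a kernel classifier in which each training example casts a fixed vote on the test item. Linearity is known to suffice for output mixing to match input mixing [1]. The corollary shows that, in this approximate sense, it is also necessary.

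## 5 Testing Whether Scores Exist

We now fix the seed and write $f=f_1$ and $\operatorname{dist}(f)=\inf_L\operatorname{err}_1(L)$. A direct way to learn whether $\operatorname{dist}(f)$ is small would be to fit the scores, but there are $k$ of them. The following experiment avoids this.

**Recombination test (one round).**

1. Draw $N$ base datasets from $\mu$. Assign each unit independently and uniformly to one of $t$ blocks.
2. Draw $n_0$ uniform vectors $a\in[N]^t$. For each one, train on the hybrid dataset that takes block $B$ from base dataset $a_B$.
3. Accept if there are numbers $w_{B,1},\dots,w_{B,N}$, for each block $B$, such that every observed outcome equals $\operatorname{sgn}\sum_Bw_{B,a_B}$.

The last step is a linear program. The full test performs independent rounds and accepts if all of them accept.

**Theorem 3 (Dimension-free test).** *Under Assumption 1, for each $\varepsilon\in(0,1/2)$ there are parameters depending only on $\varepsilon$ for which the test uses at most $\varepsilon^{-C}$ base datasets and $n\le\varepsilon^{-C}$ training runs. For every measurable deterministic $f$:*

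- *the test accepts with probability at least $1-n\operatorname{dist}(f)$, and so with probability one if $f$ is the sign of a score;*
- *if $\operatorname{dist}(f)>\varepsilon$, it rejects with probability at least $2/3$.*

The proof is in Appendix A.6.

*Remark 3. Halfspaces.* On $\{0,1\}^k$, signs of scores are exactly the halfspaces. The test needs only samples from $\mu$, and all its runs can be launched in parallel. When it rejects, the observed outcomes certify that no exact score exists.

## 6 Conclusion

We have shown that, for datasets made of independent units, reliable interpolation implies additive quality whatever the learner. This has three consequences for dataset design:

- Any model of training that predicts exact interpolation at all sizes is approximately a scoring model.
- A learner whose ensembles very reliably reproduce its retraining behaves like a kernel classifier on typical subsamples.
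- Whether scores exist can be checked before estimating them, with a number of runs independent of the pool size.

### 6.1 Limitations

The exponents in our bounds are large and have not been optimized. Theorem 1 needs an exponentially small failure probability, which the experiments in [1] do not establish, so we make no claim that CLIP satisfies it. The guarantees concern datasets typical of the design and need not extend to an aggressively filtered subset. Finally, Theorem 1 shows that some score works at all sizes up to $J$. It does not say that every score fitted at the smallest size does.

### 6.2 Future Research Directions

- *Sharper rates.* At $J=1$, the required union size lies between order $\sqrt{\log(1/\varepsilon)}$ and $\mathrm{poly}(1/\varepsilon)$. We also do not know whether a polynomially small failure probability suffices.
- *Dependent units.* Deduplication and hard budget constraints fall outside Assumption 1.
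- *Many classes.* Corollary 1 treats each pair of captions separately. It would be useful to assume agreement only on the top prediction.

## A Proofs of the Analyses

### A.1 Preliminaries

A random partition $\Pi$ assigns each unit independently and uniformly to one of $t$ blocks, which may be empty. A *$\Pi$-score* is a function $\sum_Bq_B(x_B)$, and its errors are defined as for scores. We use three facts.

**Hoeffding decomposition.** Every $g\in L^2(\mu)$ is an orthogonal sum $\sum_{S\subseteq[k]}g_S$, with $\mathbb E[g\mid x_B]=\sum_{S\subseteq B}g_S$. A fixed set $S$ with $|S|\ge2$ lies within one block of $\Pi$ with probability at most $1/t$.

**Esseen's inequality [26].** For independent real variables $Y_B$ with median zero and any $\lambda>0$,

$$\sup_y\ \mathbb P\Big(\Big|\sum_BY_B-y\Big|\le\lambda\Big)\le C\lambda\Big(\sum_B\mathbb E\min(Y_B^2,\lambda^2)\Big)^{-1/2}.\tag{1}$$

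The usual statement has the symmetrizations $Y_B-Y_B'$ on the right. This form follows from $\mathbb P(|Y_B-Y_B'|\ge s)\ge\frac12\mathbb P(|Y_B|\ge s)$.

**Cyclic averaging.** For functions $\ell_s$ indexed by $s\in\mathbb Z_J$, and for $j\le J$,

$$\sum_{l=1}^j\ \sum_{s}\ell_s(x^l)=\sum_s\ \sum_{l=1}^j\ell_{s+l}(x^l).\tag{2}$$

Each inner sum on the right uses $j$ distinct indices. If these inner sums share a value of $\operatorname{sgn}$, so does their total.

### A.2 From Blocks to Units

**Lemma 1.** *For $\varepsilon\in(0,1/2)$ and $J\ge1$ there is an integer $t=t(\varepsilon,J)\le(J/\varepsilon)^C$ with the following property. Let $f_1,\dots,f_J$ be deterministic and symmetric in their dataset arguments. Suppose there are $\Pi$-scores $L_\Pi$ with $\mathbb E_\Pi\operatorname{err}_j(L_\Pi)\le t^{-2}$ for all $j\le J$. Then some score $L$ has $\operatorname{err}_j(L)\le\varepsilon$ for all $j\le J$.*

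*Proof.* For a small absolute constant $c>0$, set

$$\lambda=\frac{c\varepsilon}{J},\quad \Lambda=\lambda^{-2},\quad K=\Big\lceil\frac{J}{\lambda^3}\Big\rceil,\quad\sqrt\tau=\frac{\lambda^3}{KJ^2},\quad t=\lceil J^2\tau^{-6}\rceil.$$

**Step 1: normalization.** Subtract a tiny positive constant from each $L_\Pi$ so that $\sum_{l\le j}L_\Pi(x^l)$ has no atom at zero for any $j\le J$. Since $\operatorname{sgn}(0)=-1$, we can do this while keeping the average errors at most $2t^{-2}$.

Write $L_\Pi=b+\sum_BY_B(x_B)$, where each $Y_B$ has median zero. Let $T\ge0$ be the smallest number with

$$\sum_B\mathbb P(|Y_B|>T)\le\Lambda,$$

and put $\sigma^2=\sum_B\mathbb E\min(Y_B^2,T^2)$. We claim that after multiplying $L_\Pi$ by a positive constant,

$$\sigma\le1,\qquad\mathbb P\Big(\Big|\sum_{l\le j}L_\Pi(x^l)\Big|\le\lambda\Big)\le C\lambda\quad(j\le J).\tag{3}$$

If $T>0$, minimality gives $\sum_B\mathbb P(|Y_B|\ge T)\ge\Lambda$, so $\sigma^2\ge\Lambda T^2$. Scale so that $\sigma=1$. Then $T\le\lambda$, and (3) follows from (1) after conditioning on $x^2,\dots,x^j$. If $T=0$, then $\sigma=0$ and any sufficiently large scale works.

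**Step 2: heavy values.** Let $g^j(x)=\mathbb E[f_j\mid x^1=x]$, with first-order Hoeffding components $g^j_i(x_i)$. Call the value $x_i$ *heavy* if $|g_i^j(x_i)|>\tau$ for some $j\le J$, and *light* otherwise. This definition does not involve $\Pi$.

Since $\sum_i\|g_i^j\|_2^2\le1$, the expected number of heavy values is at most $h=J/\tau^2$. Let $H_B$ count those in block $B$. We call the event that some $H_B\ge2$ a *collision*. Its probability over $x$ and $\Pi$ is at most $h^2/t\le\tau^2$.

**Step 3: a measure-preserving modification.** Draw an auxiliary dataset $x'$ with independent coordinates, where $x_i'$ follows $\mu_i$ conditioned on being light. If $x_i$ is almost surely heavy, $x'_i$ is arbitrary. Define $\tilde x$ block by block:

- (a) If $H_B=1$, keep the heavy value and take the rest of the block from $x'$.
- (b) If $H_B=0$ and $\max(|Y_B(x_B)|,|Y_B(x'_B)|)>T$, set $\tilde x_B=x_B'$.
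- (c) Otherwise, set $\tilde x_B=x_B$.

Rule (a) replaces light values by fresh light values. Given $H_B=0$, the vectors $x_B$ and $x_B'$ are i.i.d., and rule (b) exchanges them on a symmetric event. So $\tilde x_B$ has the same law as $x_B$ on each of the three events. The pairs $(x_B,\tilde x_B)$ are independent across blocks, and hence $\tilde x\sim\mu$ for every $\Pi$.

Fix $x'$ and write $Y_B'=Y_B(x_B')$. When there is no collision,

$$Y_B(\tilde x_B)=\sum_{i\in B}\mathbf 1[x_i\text{ heavy}]\,Y_B(x_i,x'_{B\setminus i})+\mathbf 1[|Y_B'|>T]\,Y_B'\,(1-H_B)+W_B(x_B),$$

where $W_B=\mathbf 1[H_B=0,\ |Y_B'|\le T]\,Y_B(\tilde x_B)$. The first two terms are additive in the units. Also $|W_B|\le\min(|Y_B(x_B)|,T)$, so $\sum_BW_B$ has variance at most $\sigma^2\le1$. Let $V$ be the part of $\sum_BW_B$ of Hoeffding degree at least two. Outside collisions we then have

$$L_\Pi(\tilde x)=(\text{a score evaluated at }x)+V(x),\qquad\|V\|_2\le1.\tag{4}$$

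Moreover, $V_S=0$ unless $|S|\ge2$ and $S$ lies within one block.

**Step 4: the modification rarely changes the outcome.** Fix $j$, write $g=g^j$, and decompose

$$G_B:=\mathbb E[g\mid x_B]=\mathbb Eg+A_B+D_B,\qquad A_B=\sum_{i\in B}g_i.$$

Then $\mathbb E_\Pi\sum_B\|D_B\|_2^2\le1/t$. We bound $\mathbb E\sum_B|G_B(x_B)-G_B(\tilde x_B)|$, where the expectation includes $\Pi$.

For each $\Pi$, the expected number of blocks is at most $h$ under rule (a) and at most $2\Lambda$ under rule (b). By Cauchy–Schwarz, the terms $D_B$ contribute at most $2\sqrt{(h+2\Lambda)/t}$.

Under rule (a), the heavy summand of $A_B$ cancels. Let $B(i)$ be the block containing $i$. The other summands contribute at most

$$2\sum_i\mathbb P(x_i\text{ heavy})\ \mathbb E\Big|\sum_{i'\in B(i)\setminus i}g_{i'}\Big|\le\frac{2h}{\sqrt t}.$$

Under rule (b), all values involved are light. We may therefore replace $A_B$ by the centered sum $\bar A_B$ of the variables $g_i\mathbf 1[x_i\text{ light}]$, $i\in B$. The centered summands are independent and bounded by $2\tau$, and their variances over all units total at most one. Hence $\mathbb E\sum_B\bar A_B^4\le4\tau^2+3/t$. By Hölder's inequality, the contribution is at most $2(2\Lambda)^{3/4}(4\tau^2+3/t)^{1/4}$.

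Adding the three bounds and using $h^2/t\le\tau^2$ gives

$$\mathbb E\sum_B|G_B(x_B)-G_B(\tilde x_B)|\le C\Lambda\sqrt\tau.\tag{5}$$

Now modify $x^1,\dots,x^j$ using independent auxiliary datasets, one block of one dataset at a time, and track $f^\Pi=\operatorname{sgn}\sum_lL_\Pi(x^l)$. At each step, the other blocks have their original joint law and are independent of the pair being exchanged.

Let $G_B^\Pi=\mathbb E[f^\Pi\mid x_B^1]$. Since $f^\Pi$ is monotone in the value of $Y_B$, the step changes $f^\Pi$ with probability $\frac12\mathbb E|G_B^\Pi(x_B)-G_B^\Pi(\tilde x_B)|$. Furthermore, $\|G_B^\Pi-G_B\|_1\le2\operatorname{err}_j(L_\Pi)$. Summing over the $jt$ steps and applying (5),

$$\mathbb P\Big(f_j(x^1,\dots,x^j)\ne\operatorname{sgn}\sum_lL_\Pi(\tilde x^l)\Big)\le CJ\big(\Lambda\sqrt\tau+1/t\big).\tag{6}$$

**Step 5: averaging over partitions.** Draw independent partitions $\Pi_1,\dots,\Pi_K$. For each $\kappa\le K$ and $s\in\mathbb Z_J$, draw an independent auxiliary dataset, and let $\ell_{\kappa,s}(x)$ be the resulting function $L_{\Pi_\kappa}(\tilde x)$. Average the $KJ$ decompositions (4). Let $L$ be the average of the scores and $\bar V$ the average of the remainders.

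The function $\bar V$ is the mean of $K$ i.i.d. random functions $V^{(\kappa)}$, one per partition, each of norm at most one. A component $V_S^{(1)}$ is nonzero with probability at most $1/t$. By Cauchy–Schwarz,

$$\|\mathbb EV^{(1)}\|_2^2=\sum_S\|\mathbb EV_S^{(1)}\|_2^2\le\frac1t\sum_S\mathbb E\|V_S^{(1)}\|_2^2\le\frac1t.$$

Therefore $\mathbb E\|\bar V\|_2^2\le1/K+1/t\le2/K$.

Fix $j\le J$ and put $Z_{\kappa,s}=\sum_{l\le j}\ell_{\kappa,s+l}(x^l)$. By (2), outside collisions,

$$\sum_{l\le j}L(x^l)=\frac1{KJ}\sum_{\kappa,s}Z_{\kappa,s}-\sum_{l\le j}\bar V(x^l).$$

Each $Z_{\kappa,s}$ uses $j$ independent auxiliary datasets, so (3) and (6) apply to it. The right side has sign $f_j$ unless one of four events occurs:

- Some $x^l$ has a collision under some $\Pi_\kappa$. This has probability at most $KJ\tau^2\le\lambda$.
- Some $\operatorname{sgn}Z_{\kappa,s}$ differs from $f_j$. By (6), this has probability at most $CKJ^2(\Lambda\sqrt\tau+1/t)\le C\lambda$.
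- More than half of the $|Z_{\kappa,s}|$ are at most $\lambda$. By (3) and Markov's inequality, this has probability at most $C\lambda$.
- $|\sum_l\bar V(x^l)|\ge\lambda/2$. Since $\bar V$ has mean zero under $\mu$, this has probability at most $8J/(K\lambda^2)\le8\lambda$.

Thus $\mathbb E\sum_{j\le J}\operatorname{err}_j(L)\le CJ\lambda$, which is at most $\varepsilon$ when $c$ is small. Some choice of the partitions and auxiliary datasets attains this bound. ∎

### A.3 Ordering the Values of a Block

The next construction is used for both Theorems 1 and 3. Fix deterministic $f_1,\dots,f_J$, a partition, and a block $B$. Write an input to $f_j$ as $(v,z)$, where $v$ is block $B$ of the first dataset and $z$ is everything else. Define

$$\alpha(v,v')=\sum_{j\le J}\mathbb P_z\big(f_j(v,z)=1,\ f_j(v',z)=-1\big),\qquad\varphi(v)=\sum_{j\le J}\mathbb E_zf_j(v,z).$$

Let $\beta_B=\mathbb E[\alpha(v,v')\alpha(v',v)]$ for independent $v,v'$. Then

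$$\varphi(v)-\varphi(v')=2\big(\alpha(v,v')-\alpha(v',v)\big),\qquad\mathbb E\min\big(\alpha(v,v'),\alpha(v',v)\big)\le\sqrt{\beta_B}.\tag{7}$$

Attach an independent uniform *tag* to each block of each dataset. Order the values of block $B$ by $\varphi$, breaking ties by the tag. Cut this order into $Q$ consecutive *classes*, each of probability $1/Q$. The classes of all blocks of $j$ datasets form a *cell* $c\in[Q]^{jt}$.

### A.4 Proof of Theorem 1

**Lemma 2.** *Given $J$ and $t$, let $Q=4J^3t^3$ and $M_0=2J(tQ+1)$. Suppose a deterministic pipeline has $\delta:=\delta_{M_0}\le\exp(-(2Jt)^C)$, for a sufficiently large absolute constant $C$. Then for every partition $\Pi$ into $t$ blocks, some $\Pi$-score has error at most $t^{-2}$ at each size $j\le J$.*

*Proof.* **Step 1: most cells are nearly pure.** For $j,j'\le J$ and independent $v,v',z,z'$, consider the event

$$f_j(v,z)=f_{j'}(v',z')=1,\qquad f_j(v',z)=f_{j'}(v,z')=-1.$$

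Both pairs of inputs have the law used to define $\delta$, and they have the same union. One of the pairs must therefore violate interpolation, so the event has probability at most $2\delta$. Summing over $j$ and $j'$ gives $\beta_B\le2J^2\delta$.

Fix $j\le J$ and let $p(c)=\mathbb P(f_j=1\mid c)$. Take independent samples from cells $c$ and $c+\mathbf 1$. Turn the first into the second by replacing one of the $jt$ block values at a time. If $f_j$ starts at $+1$ and ends at $-1$, then some replacement $v\to v'$ with $\varphi(v)\le\varphi(v')$ changes it from $+1$ to $-1$.

For such a pair, $\alpha(v,v')$ is the minimum in (7). At each step, $(v,v',z)$ has density at most $Q^{jt+1}$ relative to its unconditioned law. Hence

$$p(c)\big(1-p(c+\mathbf 1)\big)\le J^2t\,Q^{Jt+1}\sqrt{2\delta}=:\iota/2.\tag{8}$$

The assumption on $\delta$ ensures that

$$\iota\le\frac1{4J^2t^2},\qquad(M_0+1)^{tQ}\big(\iota+Q^{M_0t}\delta\big)<\frac12.\tag{9}$$

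Call $c$ *positive* if $p(c)\ge1-\iota$ and *negative* if $p(c)\le\iota$. Along a diagonal $c+\mathbb Z\mathbf 1$, consider the first cell with $p\ge1/2$. By (8), all later cells are positive, and all cells before its predecessor are negative. If there is no such cell, all but the last are negative. There are at most $jtQ^{jt-1}$ diagonals. So the cells that are neither positive nor negative have total probability at most $2Jt/Q$.

**Step 2: states.** A *state of size $j$* is a nonnegative integer $t\times Q$ matrix whose rows each sum to $j$. A cell determines a state by counting the occurrences of each class in each block, and every state arises this way.

The function $f_j$ depends only on the union. Its law given a cell therefore depends only on the corresponding state $u$. Write $\pi(u)=\mathbb P(f_j=-1\mid u)$ for $1\le j\le M_0$. A state of size at most $J$ is positive or negative if its cells are.

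Let $a$ be a positive state and $b$ a negative state. Conditioning on particular cells multiplies the violation probability by at most $Q^{M_0t}$. Whenever all sizes lie in $[1,M_0]$, it follows that

$$\pi(u+a)\le\pi(u)+\iota+Q^{M_0t}\delta,\qquad\pi(u)\le\pi(u+b)+\iota+Q^{M_0t}\delta.\tag{10}$$

Thus adding a positive state, or removing a negative one, can increase $\pi$ only slightly.

**Step 3: positive and negative states are separable.** We claim that some $w\in\mathbb R^{t\times Q}$ has $\langle w,a\rangle>0$ for all positive $a$ and $\langle w,b\rangle<0$ for all negative $b$.

Suppose not. Then zero lies in the convex hull of the vectors $a$ and $-b$. By Carathéodory's theorem, and after clearing denominators,

$$\sum_{a\in\mathcal A}n_aa=\sum_{b\in\mathcal B}n_bb.$$

Here $\mathcal A$ and $\mathcal B$ are sets of positive and negative states with $|\mathcal A|+|\mathcal B|\le tQ+1$, and the coefficients are positive integers. Both sets are nonempty because states are nonzero and nonnegative.

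The coefficients may be huge, but we can traverse this identity using only small states. For $\xi\in(0,1]$, define

$$\begin{aligned}u(\xi)&=\sum_a\lceil\xi n_a\rceil a-\sum_b\big(\lceil\xi n_b\rceil-1\big)b\\&=\sum_a\big(\lceil\xi n_a\rceil-\xi n_a\big)a+\sum_b\big(\xi n_b+1-\lceil\xi n_b\rceil\big)b.\end{aligned}$$

The first expression is an integer matrix with equal row sums. In the second, the coefficients of the $a$'s lie in $[0,1)$ and those of the $b$'s lie in $(0,1]$. So $u(\xi)$ is a state of size between $1$ and $J(tQ+1)$. It equals $\sum_aa$ for small $\xi$ and $\sum_bb$ at $\xi=1$.

Start from one element of $\mathcal A$ and add the others. Then follow $u(\xi)$, performing the additions before the removals at each jump. Finally, remove all but one element of $\mathcal B$. This is a path from a positive state to a negative state. It uses only the moves in (10), and its sizes stay in $[1,M_0]$.

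After erasing loops, the path has fewer than $(M_0+1)^{tQ}$ steps. By (9) and (10), $\pi$ increases by less than $1/2$ along it. But $\pi$ must rise from at most $\iota$ to at least $1-\iota$, and $\iota\le1/4$. This contradiction proves the claim.

**Step 4: removing the tags.** For a dataset $x$ with tags $\omega$, let $\ell(x,\omega)$ be the sum of the entries of $w$ selected by its classes. By Steps 1 and 3, $\operatorname{sgn}\sum_l\ell(x^l,\omega^l)$ differs from $f_j$ with probability at most $2Jt/Q+\iota$.

Draw independent tag vectors $\omega_s$, $s\in\mathbb Z_J$, and set $L_\Pi(x)=\sum_s\ell(x,\omega_s)$. This is a $\Pi$-score. By (2) and a union bound,

$$\mathbb E\sum_{j\le J}\operatorname{err}_j(L_\Pi)\le J^2(2Jt/Q+\iota)\le t^{-2}.$$

Fixing suitable tags completes the proof. ∎

*Proof of Theorem 1.* Let $f_j^*$ be the more likely outcome given the union, with ties resolved to $+1$. Given the data, three independent runs all return their more likely outcomes with probability at least $1/8$. So the deterministic pipeline $f^*$ has violation probability at most $8\delta_M$.

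Let $m(X)$ be the probability of the less likely outcome on input $X$. Whatever the run on the union returns, the runs on $X$ and $X'$ both return the opposite with probability at least $m(X)m(X')$. Taking $j=j'\le J$ gives

$$\mathbb P(f_j\ne f_j^*)=\mathbb E\,m(X)\le\sqrt{\delta_M}.$$

Take $t=t(\varepsilon/2,J)$ from Lemma 1. When the constant in the theorem is large enough, $M\ge M_0$, the bound $8e^{-M}$ meets the requirement of Lemma 2, and $e^{-M/2}\le\varepsilon/2$. Lemmas 2 and 1 give a score with errors at most $\varepsilon/2$ for $f^*$, and therefore at most $\varepsilon$ for $f$.

For the converse, a violation is impossible when all three outcomes agree with the predictions of a score. A union bound finishes the proof. ∎

### A.5 Proof of Theorem 2

Let $m=M+1$ and arrange the units in an $m\times m$ array. A union of $j$ datasets is described by $j$ and its matrix $U$ of counts.

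Consider the affine space of real matrices $P$ whose rows and columns each sum to one. The function $P\mapsto\langle P,U\rangle-j$ vanishes on this whole space exactly when

$$U_{ab}=\alpha_a+\beta_b\quad\text{for some }\alpha,\beta\in\mathbb R^m\text{ with }\sum_a\alpha_a+\sum_b\beta_b=j.\tag{11}$$

There are finitely many pairs $(U,j)$ with $j\le M$. We can therefore fix $P$ so that $h(U,j)=\langle P,U\rangle-j$ is zero only for pairs satisfying (11).

In (11), shift a constant from $\beta$ to $\alpha$ so that $\min\beta=0$. Both vectors are then nonnegative and integral. Since $j<m$, every nonnegative integral representation has $\min\beta=0$, so this representation is unique.

Let the outcome be $+1$ if $h>0$, or if $h=0$ and $\alpha\ne0$. Let it be $-1$ otherwise. The function $h$ is additive under unions. When both parts have $h=0$, uniqueness shows that $\alpha$ is additive as well. So two parts with the same outcome pass that outcome to their union, and $\delta_M=0$.

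At size one, each of the $m$ rows of the array has outcome $+1$, and each of the $m$ columns has outcome $-1$. Any score has the same total over the rows as over the columns. It must therefore misclassify one of these datasets, each of which has probability $2^{-m^2}$. ∎

### A.6 Proof of Theorem 3

**Completeness.** If $f=\operatorname{sgn}L$ on all the hybrids, then the block sums of $L$ solve the linear programs. Each hybrid has law $\mu$. The test therefore rejects with probability at most $n\operatorname{err}_1(L)$, for every score $L$.

**Soundness.** Take $t=t(\varepsilon,1)$ from Lemma 1 and set

$$Q=4t^3,\quad N=16t^5Q^2,\quad\eta=(50t^3Q)^{-2},\quad n_0=\Big\lceil\frac{CNt}{\eta}\log\frac1\eta\Big\rceil.$$

Use $\lceil2/\eta\rceil$ rounds. It suffices to show that $\operatorname{dist}(f)\le\varepsilon$ whenever one round accepts with probability at least $1-\eta$.

Given the partition and the base datasets, $f$ defines a function on the grid $[N]^t$. Let $d$ be its distance, under the uniform measure, from the class of functions $\operatorname{sgn}\sum_Bw_{B,a_B}$. This class has VC dimension at most $Nt$. By [27], with probability at least $1-\eta$, no member with error above $\eta$ fits all $n_0$ samples. Hence $\mathbb P(d>\eta)\le2\eta$ and $\mathbb Ed\le3\eta$.

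Fix $\Pi$, put $d_\Pi=\mathbb E[d\mid\Pi]$, and use Appendix A.3 with $J=1$.

*Swaps.* Choose two independent uniform grid points and exchange their entries in block $B$. No function in the class is positive at both original points and negative at both new ones. All four points are uniform, so $f$ shows this pattern with probability at most $4d_\Pi$.

The original points differ in every entry with probability at least $1-t/N\ge1/2$. On that event their hybrids are independent draws from $\mu$, and the pattern has probability $\beta_B$. Therefore $\beta_B\le8d_\Pi$.

*Cells.* Let $v,v'$ be independent draws from the same uniformly chosen class of block $B$. This pair has density at most $Q$ relative to an independent pair. Since $\varphi\in[-1,1]$ and the classes are consecutive, $\mathbb E|\varphi(v)-\varphi(v')|\le2/Q$. By (7), replacing $v$ by $v'$ changes $f$ with probability

$$\mathbb E\big[\alpha(v,v')+\alpha(v',v)\big]\le1/Q+2Q\sqrt{\beta_B}.$$

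Replacing the blocks one at a time shows that two independent draws from the same random cell have different outcomes with probability at most

$$t/Q+6tQ\sqrt{d_\Pi}.\tag{12}$$

*Rounding to the grid.* Give tags to the base datasets. By Chebyshev's inequality, except with probability $4t^3Q^2/N$, every class of every block contains at least $(1-\frac1{2t})N/Q$ base values. On this event, choose a uniformly random representative among the base values in each class.

Map a fresh tagged dataset $x$ to the grid point $\hat x$ formed by the representatives of its classes. Given all class labels and the chosen indices, the hybrid at $\hat x$ is an independent draw from the cell of $x$. So (12) bounds the probability that $f(x)\ne f(\hat x)$. Given instead the tagged base datasets, $\hat x$ has density at most $(1-\frac1{2t})^{-t}\le2$ relative to the uniform measure on the grid.

Evaluate at $\hat x$ the member of the class closest to $f$ on the grid. Once the base datasets, representatives and tags are fixed, this is the sign of a $\Pi$-score of $x$. By averaging, some $\Pi$-score satisfies

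$$\operatorname{err}_1(L_\Pi)\le2d_\Pi+\frac tQ+6tQ\sqrt{d_\Pi}+\frac{4t^3Q^2}{N}.$$

Since $\mathbb E\,d_\Pi\le3\eta$, our parameters give $\mathbb E_\Pi\operatorname{err}_1(L_\Pi)\le t^{-2}$. Lemma 1 now yields $\operatorname{dist}(f)\le\varepsilon$. All parameters are polynomial in $1/\varepsilon$ and independent of $k$ and $\mu$. ∎
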